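# Deductible Ladders under Proportional Transfer Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Pareto optimal risk sharing among $n$ agents when state-contingent transfers carry a proportional cost and deterministic premiums are free. Such costs invalidate the usual comonotone improvement argument. For agents with continuous concave distortions, at least one of them strictly increasing, we find an explicit threshold for a common cost rate. Below it, every Pareto optimal allocation is exactly a ladder of deductibles on the total loss including costs, whatever the joint law of the initial risks. Above it, there are initial risks for which no optimum is comonotone. We also prove a converse for convex risk measures that preserve the convex order, one of them strictly monotone. If the initial risks have full support, then under any positive cost, ladders are the only comonotone allocations that can be Pareto optimal.

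*Keywords:* distortion risk measures, transaction costs, mutuality principle, tranches, Pareto optimal allocations.

## 1. Introduction

When $n\ge2$ agents pool their losses $X_1,\dots,X_n$, money must move among them once the losses are known, and moving it is costly. Suppose that relieving one agent of a unit of loss costs another agent $r>1$ units. The agents seek Pareto optimal final losses $Y_1,\dots,Y_n$. The *gross loss* $L=\sum_iY_i$ equals $\sum_iX_i$ plus the cost of the transfers. We ask whether two conclusions of the frictionless theory survive:

(i) *Mutuality:* each $Y_i$ is a non-decreasing function of the total.

(ii) *Tranching:* under distortion risk measures, these functions form a ladder of deductibles.

Mutuality goes back to Borch [4], and the optimality of deductibles to Arrow [1]. Modern proofs of mutuality use the comonotone improvement of Landsberger and Meilijson [15]; see also [8, 17]. Jouini et al. [12] obtained layered contracts for two agents with distortion risk measures. Ludkovski and Young [18] treated $n$ agents and unbounded risks, and showed that each layer goes to the agent who values it most cheaply. Extensions to wider classes of preferences appear in [11, 16].

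A second line of work concerns frictions. Raviv [19] studied costly insurance of a single loss. In [18], agent $i$ pays $a_i+b_iY_i+c_i\mathbb EY_i$. This charge depends only on her final position, so the problem stays law invariant and comonotone improvement still applies. Bernard et al. [3] allow general linear operational constraints but optimize within the comonotone class. Ghossoub et al. [10] treat frictional allocation mechanisms axiomatically.

A cost on the amount actually transferred depends on the joint law of $X_i$ and $Y_i$, so comonotone improvement is not available. Under smooth expected utility, such a cost creates a band of states in which nothing is transferred, as in Dumas [7]. One would therefore expect any positive cost to destroy mutuality.

Our main result, Theorem 1, shows that this expectation is wrong for distortion risk measures. Let $g_1,\dots,g_n$ be continuous concave distortions, at least one strictly increasing, and let deterministic premiums be free of cost. Put $g_\wedge=\min_kg_k$ and

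$$
r^*=\inf\ \max\left\{\frac{g_i\vee g_j}{g_\wedge},\ \frac{1-g_\wedge}{1-g_i\vee g_j},\ \frac{g_i'}{g_j'},\ \frac{g_j'}{g_i'}\right\}(p). \tag{1}
$$

The infimum runs over $i\ne j$, over $p\in(0,1)$ with $g_i(p)\vee g_j(p)<1$, and over the choice of left or right derivatives. If $1<r<r^*$, then for all initial losses of finite risk, every Pareto optimal allocation is a ladder on $L$. If $r>r^*$, mutuality fails for some initial losses. The theorem also allows the cost to vary from one pair of agents to another. We do not decide the case $r=r^*$.

Theorem 2 shows that ladders are alone in this respect. It covers convex risk measures that preserve the convex order, with one agent strictly monotone. If the initial losses have full support and transfers are costly, then a comonotone optimum must be a ladder. In particular, no proper quota share of the gross loss is optimal.

The closest precedent we know is the observation of Segal and Spivak [21] that an agent with first-order risk aversion buys full insurance at a slightly unfair premium. That is a rigidity statement for a ladder with one tranche. With several tranches, the attachment points move with the cost and with the joint law, and the difficulty is to show that no mixed region opens around them. We take the description of costs by a cone, and the dual idea of consistent prices, from Kabanov [13] and Schachermayer [20]. To our knowledge, the threshold (1) and both theorems are new.

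Section 2 sets up the model, and Section 3 proves the main result. Section 4 treats general convex risk measures. Section 5 gives the form of the contracts for two agents and computes $r^*$ in examples. Section 6 applies the method to nonlinear costs and to the exponential-distortion risk measures discussed at the end of [18]. Section 7 concludes.

## 2. Model for Costly Risk Sharing

### 2.1. Distortions and Ladders

We work on an atomless probability space, and relations between events or random variables hold almost surely. Write $S_Y(t)=\mathbb P(Y>t)$. A *distortion* is a continuous, concave, non-decreasing map $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. Its risk measure on $L^1$ is

$$
H_g(Y)=\mathbb EY+\int_{\mathbb R}\big[g(S_Y(t))-S_Y(t)\big]\,dt\in(-\infty,\infty]. \tag{2}
$$

The integrand is non-negative. We use the following standard facts [6, 9]. The functional $H_g$ is monotone, cash equivariant, positively homogeneous, subadditive, and additive on comonotone pairs. The core

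$$
\mathcal D_g=\{Z\in L^1_+:\ \mathbb EZ=1,\ \mathbb E[Z1_F]\le g(\mathbb P(F))\text{ for all events }F\}
$$

is convex and weakly compact, and $H_g(Y)=\max_{Z\in\mathcal D_g}\mathbb E[ZY]$ for bounded $Y$. Also, $H_g(Y)\ge\mathbb E[ZY]$ for $Y\in L^1$ and bounded $Z\in\mathcal D_g$.

Let $\mathbf Y=(Y_1,\dots,Y_n)$ and $L=\sum_iY_i$. A *layer* of agent $i$ is an event $\{Y_i>t\}$ whose probability lies in $(0,1)$. The vector $\mathbf Y$ is *comonotone* if any two layers are nested. Equivalently [6, Proposition 4.5], $\mathbf Y=\mathbf f(L)$ for non-decreasing functions $f_i:\mathbb R\to\mathbb R$ with $\sum_if_i(s)=s$. Such functions are 1-Lipschitz.

**Definition 1.** A *tranche* of agent $i$ is a maximal non-degenerate interval on which $f_i$ has slope one, so that the other $f_k$ are constant there. A comonotone $\mathbf Y$ is a *ladder* if $\mathbf f$ can be chosen so that each compact subinterval of $I=(\operatorname{ess\,inf}L,\operatorname{ess\,sup}L)$ is covered by finitely many tranches.

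Call $s$ a *rise* of $f_i$ if $f_i(t)>f_i(s)$ for all $t>s$. Every point is a rise of some $f_i$. If $f_i$ is non-constant on an open interval, it has uncountably many rises there, namely the right endpoints of its level sets at intermediate values. An *alternation* of length $N$ is a sequence $s_1<\dots<s_N$ in which $s_l$ is a rise of $f_{k_l}$ and $k_l\ne k_{l+1}$.

**Lemma 1.** *If all alternations in a non-degenerate compact interval $J$ have length at most $N$, then $J$ is covered by at most $N$ tranches.*

*Proof.* For each $s\in J$, choose an agent $k(s)$ with a rise at $s$. The function $k$ changes value at most $N-1$ times, so $J$ splits into at most $N$ intervals on which $k$ is constant. Suppose $k=i$ on one of them. If some other $f_j$ were non-constant there, its rises would produce arbitrarily long alternations with those of $f_i$. Hence $f_i$ has slope one on that interval. ∎

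### 2.2. Economic Objective

Agent $i$ has a distortion $g_i$ and an initial loss $X_i\in L^1$ with $H_{g_i}(X_i)<\infty$. We assume throughout that **at least one $g_i$ is strictly increasing**. Thus $g_\wedge(p)<1$ for $p<1$.

To relieve agent $i$ of one unit of loss, agent $j$ must pay $R_{ij}$. A *cost matrix* $R$ satisfies

$$
R_{ii}=1,\qquad R_{ij}>1\quad(i\ne j),\qquad R_{ij}\le R_{ik}R_{kj}.
$$

The last condition says that transfers already take the cheapest route. Let $\underline R$ and $\overline R$ be the smallest and largest off-diagonal entries. The cost is *uniform* if all these entries equal one number $r$.

Let $C\subset\mathbb R^n$ be the convex cone generated by the elementary transfers $d_{ij}=R_{ij}e_j-e_i$, $i\ne j$. Its dual cone is

$$
K=\{z\in\mathbb R^n:\ z_i\le R_{ij}z_j\text{ for all }i,j\}.
$$

Since $d_{ij}+R_{ij}d_{ji}$ is a positive multiple of $e_i$, we have $\mathbb R^n_+\subset C$ and $K\subset\mathbb R^n_+$. Every non-zero element of $K$ has strictly positive coordinates. The cone $K$ is closed under coordinatewise maxima and minima. It contains $\mathbf 1=(1,\dots,1)$ and each column $(R_{kj})_k$ of $R$.

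**Definition 2.** An *allocation* is a vector $\mathbf Y=\mathbf X+\mathbf m+\mathbf V$ with all $H_{g_i}(Y_i)$ finite. Here $\mathbf m\in\mathbb R^n$ is a vector of premiums with $\sum_im_i=0$, and $\mathbf V$ is an integrable $C$-valued random vector. An allocation is *Pareto optimal* if no other allocation lowers some $H_{g_i}(Y_i)$ without raising another.

Premiums can redistribute any gain. Therefore the Pareto optimal allocations are exactly the minimizers of $\sum_iH_{g_i}(Y_i)$. Their premiums can be chosen so that no agent is worse off than under $\mathbf X$.

**Lemma 2.** *A Pareto optimal allocation exists. In every Pareto optimal allocation, $\mathbf V$ lies on the boundary of $C$.*

*Proof.* By (2),

$$
\sum_iH_{g_i}(Y_i)=\sum_i\mathbb EX_i+\mathbb E[\mathbf 1\cdot\mathbf V]+\sum_i\int\big[g_i(S_{Y_i})-S_{Y_i}\big]dt.
$$

Because $\mathbf 1\cdot d_{ij}>0$, the norm of $v\in C$ is at most a constant times $\mathbf 1\cdot v$. A minimizing sequence with $\mathbf m=0$ is therefore bounded in $L^1$. By Komlós's theorem [14], the Cesàro means of a subsequence converge almost surely to an integrable limit. These means are still minimizing by convexity, and their survival functions converge outside a countable set. Fatou's lemma, applied to the last two terms, shows that the limit is optimal.

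If $\mathbf V$ were interior to $C$ with positive probability, we could lower the loss of a strictly monotone agent on a non-null event without affecting anyone else. ∎

## 3. Pareto Optimal Allocations

We need only one consequence of optimality. Call an integrable vector $\mathbf Y$ with finite risks *stable* if

$$
\sum_iH_{g_i}(Y_i+V_i)\ge\sum_iH_{g_i}(Y_i)\quad\text{for all bounded $C$-valued }\mathbf V.
$$

Every Pareto optimal allocation is stable. Stability does not refer to the initial losses, which is why the threshold will not depend on them. The first lemma supplies consistent prices.

**Lemma 3.** *If $\mathbf Y$ is stable, there are $Z_i\in\mathcal D_{g_i}$ with $\mathbf Z\in K$ such that every layer $A$ of agent $i$, with $p=\mathbb P(A)$, satisfies*

$$
\mathbb E[Z_i1_A]=g_i(p),\qquad Z_i\ge g_i'(p-)\text{ on }A,\qquad Z_i\le g_i'(p+)\text{ on }A^c. \tag{3}
$$

*Proof.* Put $W_i=\arctan Y_i$. Since $W_i$ and $Y_i-W_i$ are comonotone, subadditivity gives

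$$
H_{g_i}(Y_i+V_i)-H_{g_i}(Y_i)\le H_{g_i}(W_i+V_i)-H_{g_i}(W_i).
$$

Thus $\mathbf W$ is bounded and stable, and it has the same layers as $\mathbf Y$. Define

$$
\Phi(\mathbf V,\mathbf Z)=\sum_i\big(\mathbb E[Z_i(W_i+V_i)]-H_{g_i}(W_i)\big)
$$

for bounded $C$-valued $\mathbf V$ and for $\mathbf Z$ in the weakly compact convex set $\prod_i\mathcal D_{g_i}$. This function is affine and continuous in each variable, and stability says that $\inf_{\mathbf V}\max_{\mathbf Z}\Phi\ge0$. By the minimax theorem [22], one $\mathbf Z$ satisfies $\Phi(\mathbf V,\mathbf Z)\ge0$ for all $\mathbf V$.

Taking $\mathbf V=t1_Fd_{ij}$ and letting $t\to\infty$ gives $\mathbf Z\in K$. Taking $\mathbf V=0$ gives $\mathbb E[Z_iW_i]=H_{g_i}(W_i)$ for each $i$, that is,

$$
\int\big[g_i(S_{W_i}(t))-\mathbb E[Z_i1_{\{W_i>t\}}]\big]dt=0.
$$

The integrand is non-negative and right-continuous, so it vanishes everywhere. This proves the equality in (3). For $F\subset A$, it follows that

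$$
\mathbb E[Z_i1_F]\ge g_i(p)-g_i(p-\mathbb P(F))\ge g_i'(p-)\mathbb P(F).
$$

For $F\subset A^c$, similarly, $\mathbb E[Z_i1_F]\le g_i(p+\mathbb P(F))-g_i(p)\le g_i'(p+)\mathbb P(F)$. ∎

Without costs, agent $i$ can hold a layer of probability $p$ only if $g_i(p)=g_\wedge(p)$. Costs relax this condition.

**Definition 3.** Agent $i$ is *eligible* at $p\in(0,1)$ if there is a vector $x$, called a *witness*, such that

$$
x\in K,\qquad\mathbf 1-x\in K,\qquad x_k\le g_k(p)\text{ for all }k,\qquad x_i=g_i(p).
$$

There is an *$R$-tangency* at $p$ if two agents $i\ne j$ are eligible at $p$ and

$$
g_i'\le R_{ij}\,g_j',\qquad g_j'\le R_{ji}\,g_i'
$$

both hold for the right derivatives at $p$, or both hold for the left derivatives.

If $i$ is eligible at $p$, then $\mathbf 1-x\in K$ and concavity give

$$
0<\frac{1-g_\wedge(p)}{\overline R}\le1-g_i(p)\le g_i'(p+)\le g_i'(p-)\le\frac1p. \tag{4}
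$$

The next lemma is the central step. It holds for every cost matrix, and it shows that two layers can cross only if a tangency lies between their probabilities.

**Lemma 4.** *Let $\mathbf Y$ be stable. Then each agent is eligible at the probability of each of her layers. Let $A$ and $B$ be layers of agents $i\ne j$, with probabilities $p\le q$, and suppose there is no $R$-tangency in $[p,q]$. Then $A\subset B$. If $p<q$, then moreover*

$$
g_i'(p+)>R_{ij}\,g_j'(q-). \tag{5}
$$

*If $p<q$ and $n=2$, there is also a point of $[p,q]$ at which both agents are eligible and $g_i'>R_{ij}g_j'$ on one side.*

*Proof.* Take $\mathbf Z$ from Lemma 3, and rearrange each coordinate separately:

$$
Q_k(u)=\max_{\mathbb P(F)=u}\mathbb E[Z_k1_F]=\int_0^uS_{Z_k}^{-1}(v)\,dv.
$$

The inequality $Z_k\le R_{kl}Z_l$ passes to quantile functions. Hence $\mathbf Q(v)-\mathbf Q(u)\in K$ whenever $u\le v$. Also $\mathbf Q(0)=0$, $\mathbf Q(1)=\mathbf 1$, and $Q_k\le g_k$. By (3), $Q_k=g_k$ at the probability of any layer of agent $k$, so the value of $\mathbf Q$ there is a witness. This proves the first claim.

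Suppose $p<q$, and let $w=\mathbf Q(q)-\mathbf Q(p)\in K$. By (4), $w_j\ge g_j(q)-g_j(p)>0$, so all $w_k$ are positive. Define

$$
\theta_k(u)=\frac{g_k(u)-Q_k(p)}{w_k},\qquad\theta=\min_k\theta_k.
$$

Then $\theta$ is non-decreasing, with $\theta(p)=\theta_i(p)=0$ and $\theta(q)=\theta_j(q)=1$. Call $k$ *active* at $u\in[p,q]$ if $\theta_k(u)=\theta(u)$. An active agent is eligible at $u$, with witness $\mathbf Q(p)+\theta(u)w$.

Let $k\ne l$ be active at $u$, and suppose that $\theta_l'\le\theta_k'$ on one side of $u$. On that side, $g_l'\le(w_l/w_k)g_k'\le R_{lk}g_k'$. Since there is no tangency at $u$, we must have

$$
g_k'>R_{kl}\,g_l'. \tag{6}
$$

As $R_{kl}\ge w_k/w_l$, this gives $\theta_k'>\theta_l'$. Thus active agents have distinct values of $\theta_k'$ on each side of $u$. It follows that a single agent is active just to the right of $u$, and a single agent just to the left. By compactness, there are points $p=u_0<\dots<u_N=q$ and agents $k_1,\dots,k_N$ with $\theta=\theta_{k_l}$ on $[u_{l-1},u_l]$.

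Set $k_0=i$ and $k_{N+1}=j$. Use right derivatives at $u_0,\dots,u_{N-1}$ and left derivatives at $u_N$. For $0\le l\le N$, both $k_l$ and $k_{l+1}$ are active at $u_l$, and $\theta_{k_{l+1}}'(u_l)\le\theta_{k_l}'(u_l)$. By (6),

$$
g_{k_l}'(u_l)\ge R_{k_lk_{l+1}}\,g_{k_{l+1}}'(u_l),
$$

with strict inequality unless $k_l=k_{l+1}$. At least one inequality is strict because $i\ne j$. Concavity gives $g_{k_l}'(u_{l-1})\ge g_{k_l}'(u_l)$ for $1\le l\le N$. Chaining these inequalities and using $\prod_lR_{k_lk_{l+1}}\ge R_{ij}$ yields (5). If $n=2$, some step has $(k_l,k_{l+1})=(i,j)$, which proves the last claim.

Finally, let $p\le q$ and suppose that $\mathbb P(A\setminus B)>0$. On $A\setminus B$, (3) gives

$$
g_i'(p-)\le Z_i\le R_{ij}Z_j\le R_{ij}\,g_j'(q+).
$$

If $p<q$, this contradicts (5). If $p=q$, then $B\setminus A$ is also non-null, and the same argument gives $g_j'(p-)\le R_{ji}g_i'(p+)$. The two inequalities produce a tangency at $p$, again a contradiction. ∎

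We can now describe the optimal allocations.

**Theorem 1.** *Let $g_1,\dots,g_n$ be distortions, at least one strictly increasing, and let $R$ be a cost matrix.*

*(a) Suppose there is no $R$-tangency. Then every stable vector is a ladder. In particular, so is every Pareto optimal allocation, for any initial losses of finite risk. If $s\in I$ is interior to a tranche of agent $i$, then $i$ is eligible at $S_L(s)$. If all slopes of all the $g_i$ lie in $[\kappa_0,\kappa_1]\subset(0,\infty)$, then $I$ is covered by at most $1+\log(\kappa_1/\kappa_0)/\log\underline R$ tranches.*

*(b) Suppose there is an $R$-tangency, and let $R'$ be a cost matrix with $R'_{kl}>R_{kl}$ for all $k\ne l$. Then there are $\{0,1\}$-valued initial losses for which no Pareto optimal allocation under $R'$ is comonotone.*

*Proof of (a).* We use only the properties of layers stated in Lemma 4. All layers are nested, so $\mathbf Y=\mathbf f(L)$.

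We first normalize $\mathbf f$ on the *gaps*, that is, on the components of $I\setminus\operatorname{supp}L$. On a gap, $S_L$ has a constant value $p$. Keep $\mathbf f$ fixed at the endpoints, and let the agents take their increments one after another, in increasing order of $g_k'(p+)$. This does not change $\mathbf Y$.

If $s\in I$ is a rise of $f_k$, then $\{L>s\}=\{Y_k>f_k(s)\}$ is a layer of agent $k$. Hence $k$ is eligible at $S_L(s)$.

Consider an alternation $s_1<\dots<s_N$ in $I$. Moving each point slightly to the right, to another rise of the same function, we may assume that none is an endpoint of a gap. Put $p_l=S_L(s_l)$ and $\zeta_l=g_{k_l}'(p_l+)$. We claim that

$$
\zeta_{l+1}>\underline R\,\zeta_l. \tag{7}
$$

If $p_{l+1}<p_l$, this follows from (5). If $p_{l+1}=p_l$, the two points lie in one gap, so $\zeta_l\le\zeta_{l+1}$. Both agents are eligible at $p_l$, and the absence of a tangency gives (7).

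On a compact subinterval of $I$, the function $S_L$ stays in a compact subset of $(0,1)$. By (4), the $\zeta_l$ then stay between two positive constants, and (7) bounds $N$. Lemma 1 shows that $\mathbf Y$ is a ladder. Under the slope bounds, (7) gives $\underline R^{\,N-1}\le\kappa_1/\kappa_0$ throughout $I$.

*Proof of (b).* Let the tangency occur at $p$ between agents $i$ and $j$, with one-sided slopes $\sigma_i$ and $\sigma_j$. Let $x$ be the coordinatewise maximum of their two witnesses and $p\mathbf 1$. It is a witness for both agents. The vectors

$$
z^+=\frac xp,\qquad z^-=\frac{\mathbf 1-x}{1-p}
$$

are non-zero elements of $K$, and $z^-\le\mathbf 1\le z^+$. By concavity, $z_k^-\le\sigma_k\le z_k^+$ for $k=i,j$.

Put $y_k=\min(R_{ki}\sigma_i,R_{kj}\sigma_j)$. Then $y\in K$, and the tangency inequalities give $y_i=\sigma_i$ and $y_j=\sigma_j$. Hence $z^0=(y\wedge z^+)\vee z^-$ belongs to $K$, lies between $z^-$ and $z^+$, and has $z^0_i=\sigma_i$ and $z^0_j=\sigma_j$.

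Fix a small $\varepsilon>0$. Let $u=p$ if the tangency uses right derivatives, and $u=p-2\varepsilon$ otherwise. Partition the space into events $F^+,F_1,F_2,F^-$ of probabilities $u,\varepsilon,\varepsilon,1-u-2\varepsilon$. Set

$$
X_i=1_{F^+\cup F_1},\qquad X_j=1_{F^+\cup F_2},\qquad X_k=0\quad(k\ne i,j).
$$

This vector is not comonotone. We construct prices showing that the agents make no transfers.

On $F^+,F_1,F_2,F^-$, in that order, let $Z_i$ equal the slopes of the chords of $g_i$ between the points $0,u,u+\varepsilon,u+2\varepsilon,1$. Define $Z_j$ from $g_j$ in the same way, with $F_1$ and $F_2$ interchanged. An inscribed polygon is concave and lies below the distortion. Therefore $Z_k\in\mathcal D_{g_k}$ and $\mathbb E[Z_kX_k]=H_{g_k}(X_k)$ for $k=i,j$.

For any other $k$, let $Z_k=z^0_k$ on $F_1\cup F_2$. Let its values on $(F^+,F^-)$ be

$$
\Big(z_k^+-\frac{2\varepsilon(z_k^0-z_k^-)}p,\ z_k^-\Big)\quad\text{if }u=p,\qquad\Big(z_k^+,\ z_k^-+\frac{2\varepsilon(z_k^+-z_k^0)}{1-p}\Big)\quad\text{otherwise.}
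$$

For small $\varepsilon$, this $Z_k$ has mean one and takes values in $[z_k^-,z_k^+]$. So, if $\mathbb P(F)=v$,

$$
\mathbb E[Z_k1_F]\le\min\{z_k^+v,\ 1-z_k^-(1-v)\}\le g_k(v),
$$

because the middle expression is the polygon through $(0,0)$, $(p,x_k)$ and $(1,1)$. Thus $Z_k\in\mathcal D_{g_k}$.

As $\varepsilon\to0$, the four values of $\mathbf Z$ tend to $z^+,z^0,z^0,z^-$. These are strictly positive elements of $K$. For small $\varepsilon$ we therefore have $Z_k<R'_{kl}Z_l$ everywhere, for all $k\ne l$. Any allocation $\mathbf Y=\mathbf X+\mathbf m+\mathbf V$ under $R'$ satisfies

$$
\sum_kH_{g_k}(Y_k)\ge\sum_k\mathbb E[Z_kY_k]=\sum_kH_{g_k}(X_k)+\mathbb E[\mathbf Z\cdot\mathbf V],
$$

and $\mathbf Z\cdot\mathbf V>0$ wherever $\mathbf V\ne0$. The only Pareto optimal allocations are thus $\mathbf X+\mathbf m$, and none is comonotone. ∎

In a ladder, an agent's final loss does not move while the gross loss is outside her tranches. The holder of the current tranche bears, at the margin, both the pooled losses and all the costs of settling them.

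**Corollary 1.** *Let the cost be uniform, and define $r^*$ by (1). If $1<r<r^*$, every Pareto optimal allocation is a ladder, for all initial losses of finite risk. If $r>r^*$, there are initial losses with no comonotone Pareto optimal allocation.*

*Proof.* Under a uniform cost, agent $i$ is eligible at $p$ if and only if

$$
g_i(p)\le r\,g_\wedge(p)\qquad\text{and}\qquad1-g_\wedge(p)\le r\,(1-g_i(p)). \tag{8}
$$

For necessity, compare coordinate $i$ of a witness with a coordinate that attains $g_\wedge(p)$. For sufficiency, take $x_k=\min(g_k(p),g_i(p))$. A tangency therefore exists exactly when one of the maxima in (1) is at most $r$. If $r<r^*$, apply Theorem 1(a). If $r>r^*$, apply Theorem 1(b) to a tangency at a uniform cost in $(r^*,r)$. ∎

*Remark 1.* As $r\downarrow1$, condition (8) shrinks to $g_i(p)=g_\wedge(p)$. This is the rule of [18, Theorem 3] with zero cost coefficients.

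*Remark 2.* Suppose the $g_i$ are $C^1$ on $[0,1]$ with positive derivatives. Each maximum in (1) then extends continuously to $[0,1]$. By compactness, $r^*>1$ if and only if the following transversality conditions hold:

- No two distortions touch $g_\wedge$ at the same interior point with the same slope.
- Each of $\min_ig_i'(0)$ and $\max_ig_i'(1)$ is attained by just one agent.

## 4. Risk Sharing under Convex Risk Measures

Ludkovski and Young [18] conjecture that ladders of deductibles arise for all law-invariant convex risk measures. Read as a statement about pure ladders, this fails without costs, since entropic agents share proportionally [2]. We show that with costs and full support it holds for every optimum that obeys mutuality.

In this section, replace $H_{g_i}$ in Definition 2 by a functional $\rho_i:L^1\to(-\infty,\infty]$ with $\rho_i(X_i)<\infty$. Assume that each $\rho_i$ is convex, monotone and cash equivariant, and that it preserves the convex order. Assume also that $\rho_1$ is *strictly monotone*: $\rho_1(Y-t1_F)<\rho_1(Y)$ whenever $t>0$, $\mathbb P(F)>0$ and $\rho_1(Y)<\infty$.

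**Theorem 2.** *Under these assumptions, let $R$ be any cost matrix, and let $\mathbf Y=\mathbf X+\mathbf m+\mathbf V=\mathbf f(L)$ be a comonotone Pareto optimal allocation. Let $J$ be a non-degenerate compact interval such that $\mathbf f(J)$ lies in the interior of the support of $\mathbf X+\mathbf m$. Then $J$ is covered by finitely many tranches. In particular, if $\mathbf X$ has support $\mathbb R^n$, every comonotone Pareto optimal allocation is a ladder.*

*Proof.* Absorb $\mathbf m$ into $\mathbf X$. Let $z^1,\dots,z^M$ generate $K$, each with coordinate sum one, and put $\Lambda(v)=\min_hz^h\cdot v$. Then $C=\{\Lambda\ge0\}$, and all coordinates of the $z^h$ are at least $1/(n\overline R)$. As in Lemma 2, strict monotonicity gives $\Lambda(\mathbf V)=0$.

*Step 1: transfers in every direction occur near every level.* Let $\mathbf f(s)$ be interior to the support of $\mathbf X$, let $i\ne j$, and let $\eta>0$. We claim that there are $\delta>0$ and a non-null event $F\subset\{|L-s|<\eta\}$ on which $\mathbf V-\delta d_{ij}\in C$.

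Choose $\delta>0$ so that $x=\mathbf f(s)-2\delta d_{ij}$ is in the support. The vector $(R_{kj})_k\in K$ is orthogonal to $d_{ij}$, so $\Lambda(d_{ij})=0$. Hence the function $t\mapsto\Lambda(\mathbf f(t)-x)$ vanishes at $s$. It increases at rate at least $1/(n\overline R)$. Since $\Lambda(\mathbf f(L)-\mathbf X)=0$, we obtain

$$
|L-s|\le n\overline R\,|\mathbf X-x|_\infty.
$$

On the non-null event $F=\{|\mathbf X-x|_\infty<\varepsilon\}$, with $\varepsilon$ small, $L$ is close to $s$ and $\mathbf V$ is close to $2\delta d_{ij}$. If $z^h\cdot d_{ij}=0$, then $z^h\cdot(\mathbf V-\delta d_{ij})=z^h\cdot\mathbf V\ge0$. Otherwise, $z^h\cdot(\mathbf V-\delta d_{ij})$ is close to $\delta z^h\cdot d_{ij}>0$. This proves the claim.

*Step 2: alternations are short.* Write $J=[\alpha,\beta]$. Step 1, applied just outside $J$, shows that $\{L<\alpha\}$ and $\{L>\beta'\}$ are non-null for some $\beta'>\beta$.

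Let $s_1<\dots<s_N$ be an alternation in $J$, with agents $k_1,\dots,k_N$. Put $F_0=\{L<\alpha\}$ and $F_N=\{L>\beta'\}$. For $1\le l<N$, apply Step 1 with $(i,j)=(k_{l+1},k_l)$ to obtain an event $F_l$ on which $L$ stays in a compact subinterval of $(s_l,s_{l+1})$. Define

$$
\chi_l=\frac{1_{F_l}}{\mathbb P(F_l)},\qquad t_N=1,\qquad t_l=R_{k_{l+1}k_l}\,t_{l+1},
$$

and

$$
\mathbf U=\sum_{l=1}^Nt_l(\chi_{l-1}-\chi_l)\,e_{k_l}+\Big(\overline R\chi_N-\frac{t_1}{\overline R}\chi_0\Big)e_1.
$$

On $F_l$ with $1\le l<N$, the vector $\mathbf U$ is a negative multiple of $d_{k_{l+1}k_l}$. On $F_0$ and $F_N$ it belongs to $C$, and elsewhere it vanishes. Hence $\mathbf Y+\varepsilon\mathbf U$ is an allocation for small $\varepsilon>0$.

Let $D_k$ be the one-sided directional derivative of $\rho_k$ at $Y_k$. It is finite and sublinear on $L^\infty$, and $D_k(U)\le\operatorname{ess\,sup}U$. Optimality gives $\sum_kD_k(U_k)\ge0$.

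Since $s_l$ is a rise of $f_{k_l}$, the values of $Y_{k_l}$ on $F_l$ exceed those on $F_{l-1}$ by a fixed positive amount. For small $\varepsilon$, adding $\varepsilon(\chi_{l-1}-\chi_l)$ to $Y_{k_l}$ is therefore a mean-preserving contraction. Thus $D_{k_l}(\chi_{l-1}-\chi_l)\le0$, and sublinearity gives

$$
0\le\frac{\overline R}{\mathbb P(L>\beta')}+\frac{t_1}{\overline R}\,D_1(-\chi_0).
$$

Here $D_1(-\chi_0)\le\rho_1(Y_1-\chi_0)-\rho_1(Y_1)<0$, and this number does not depend on the alternation. Since $t_1\ge\underline R^{\,N-1}$, the length $N$ is bounded. Lemma 1 completes the proof. ∎

*Remark 3.* The support condition makes payments run in both directions at each level of the gross loss. It fails in the single-loss model of Raviv [19], where coinsurance can be optimal despite costs.

## 5. The Special Case of Two Agents

Let $n=2$, with uniform cost $r$. Put $\varphi(x)=\max(rx,x/r)$. If one agent's loss is lowered by $x\in\mathbb R$ without waste, the other's is raised by $\varphi(x)$. The following criterion reduces the search for a contract to two numbers.

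**Proposition 1.** *Let $1<r<r^*$. Suppose that $g_1'>g_2'$, on both sides, at every point at which both agents are eligible. Then, up to premiums, every Pareto optimal allocation has the form*

$$
Y_1=\max\{y_1,\ X_1+\varphi(X_2-y_2)\},\qquad Y_2=\min\{y_2,\ X_2+\varphi(X_1-y_1)\}, \tag{9}
$$

*with $y_1\in[-\infty,\infty)$ and $y_2\in(-\infty,\infty]$ not both infinite. When both are finite, $Y_1=y_1+(L-y_1-y_2)_+$ is deductible insurance of the gross loss.*

*Proof.* By the last claim of Lemma 4, no layer of agent 2 has smaller probability than a layer of agent 1. Hence each layer of agent 1 is contained in each layer of agent 2. Put $y_1=\operatorname{ess\,inf}Y_1$ and $y_2=\operatorname{ess\,sup}Y_2$. It follows that in almost every state, $Y_1=y_1$ or $Y_2=y_2$.

Take $\mathbf m=0$. By Lemma 2, $Y_1-X_1=\varphi(X_2-Y_2)$, or equivalently $Y_2-X_2=\varphi(X_1-Y_1)$. Where $Y_2=y_2$, we therefore have $Y_1=X_1+\varphi(X_2-y_2)\ge y_1$ and

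$$
X_2+\varphi(X_1-y_1)\ge X_2+\varphi(X_1-Y_1)=y_2.
$$

This is (9). The case $Y_1=y_1$ is symmetric. ∎

**Example 1.** Mixtures of the mean and Average Value-at-Risk have distortions $g_i(p)=\min\{\alpha_ip,\ 1-\delta_i(1-p)\}$. Suppose that $0<\delta_1<\delta_2<1<\alpha_1<\alpha_2$. The kinks $\pi_i=(1-\delta_i)/(\alpha_i-\delta_i)$ satisfy $\pi_2<\pi_1$, and the graphs cross once between them.

On the three resulting intervals, the larger slope ratio equals $\alpha_2/\alpha_1$, $\alpha_1/\delta_2$ and $\delta_2/\delta_1$, respectively. The maximum in (1) approaches these values as $p\to0$, at the crossing, and as $p\to1$. Therefore

$$
r^*=\min\left\{\frac{\alpha_2}{\alpha_1},\ \frac{\alpha_1}{\delta_2},\ \frac{\delta_2}{\delta_1}\right\}.
$$

For $r<r^*$, condition (8) excludes agent 2 on $(0,\pi_2]$ and agent 1 on $[\pi_1,1)$, so Proposition 1 applies. For instance, $(\alpha_1,\delta_1)=(3/2,3/8)$ and $(\alpha_2,\delta_2)=(3,3/4)$ give $r^*=2$. The form (9) then survives any surcharge below 100%, for every joint law of integrable losses.

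**Example 2.** Take the proportional hazards transforms $g_1(p)=p^{2c}$ and $g_2(p)=p^c$, with $0<c\le1/2$. With $y=p^c$,

$$
r^*=\inf_{0<y<1}\max\Big\{\frac1y,\ 1+y,\ 2y,\ \frac1{2y}\Big\}=\frac{1+\sqrt5}2.
$$

Below this cost, agent 2 is nowhere eligible, so she is fully insured.

**Example 3.** Let $g_1$ have slopes $9/8,\,7/8$, with a kink at $1/2$. Let $g_2$ have slopes $7/6,\,1,\,5/6$, with kinks at $1/4$ and $3/4$. The graphs cross at $1/3$ and $2/3$, and without costs they generate the three-tranche contract of [18, Example 1]. The larger slope ratio takes the values $28/27,\ 9/8,\ 8/7,\ 21/20$. The first is the smallest, and the maximum in (1) approaches it as $p\to0$. Thus $r^*=28/27$, a surcharge of about 3.7%.

## 6. Nonlinear Costs and Exponential-Distortion Preferences

Because Theorem 1(a) requires only stability, it applies beyond the model of Section 2. First, let a clearing house assign transfers $T_i$ with $\sum_iT_i=0$, so that the final losses are

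$$
Y_i=X_i+m_i+T_i+c_i(\omega,T_i),\qquad\sum_im_i=0.
$$

The fees $c_i$ are measurable and may be state dependent and non-convex. As before, we require integrable $Y_i$ with finite risks.

**Corollary 2.** *Suppose that each $c_i(\omega,\cdot)$ is $b_i$-Lipschitz, with $0<b_i<1$. Put $R_{ij}=(1+b_j)/(1-b_i)$ for $i\ne j$. If there is no $R$-tangency, every Pareto optimal allocation is a ladder.*

*Proof.* The matrix $R$ is a cost matrix. Given a bounded $C$-valued $\mathbf V$, let $z_i=1/(1+b_i)$ where $V_i\ge0$, and $z_i=1/(1-b_i)$ elsewhere. Then $z\in K$, so $\sum_iz_iV_i\ge0$.

The map $t\mapsto t+c_i(\omega,t)$ has slopes in $[1-b_i,1+b_i]$. Adding $z_iV_i$ to $T_i$ therefore gives agent $i$ a final loss of at most $Y_i+V_i$. Lowering $T_1$ to restore a zero sum only helps agent 1. Hence every Pareto optimal allocation is stable, and Theorem 1(a) applies. ∎

Next, consider frictionless sharing under the risk measures of Tsanakas and Desli [23],

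$$
\rho_i(Y)=\frac1{\gamma_i}\log H_{g_i}\big(e^{\gamma_iY}\big),\qquad0<\gamma_i\le\gamma.
$$

As noted in [18], layer-by-layer optimization breaks down for these preferences. Related two-agent problems are studied in [5]. The curvature of the exponential acts like a transfer cost, so the ladder persists when the curvature is small.

**Corollary 3.** *Let a bounded total loss $X$, with $\Delta=\operatorname{ess\,sup}X-\operatorname{ess\,inf}X$, be divided without costs into bounded shares. If $\gamma\Delta<\log r^*$, then every comonotone Pareto optimal allocation for $\rho_1,\dots,\rho_n$ is a ladder. In particular, a Pareto optimal ladder exists.*

*Proof.* Law-invariant convex risk measures on $L^\infty$ always admit a comonotone Pareto optimal allocation [8, 12]. Let $\mathbf Y$ be one, and let $\Delta_i=\operatorname{ess\,sup}Y_i-\operatorname{ess\,inf}Y_i$. Comonotonicity gives $\sum_i\Delta_i=\Delta$. Fix a uniform cost $r\in(e^{\gamma\Delta},r^*)$, and define

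$$
\psi_i(y)=\frac{e^{\gamma_iy}}{\gamma_iH_{g_i}(e^{\gamma_iY_i})},\qquad W_i=\psi_i(Y_i),\qquad z_i=\frac1{\psi_i'(Y_i)}.
$$

Then $|\log z_i|\le\gamma\Delta_i$, so $z\in K$.

Let $\mathbf V$ be bounded and $C$-valued. For small $\varepsilon>0$, put $\widetilde Y_i=\psi_i^{-1}(W_i+\varepsilon V_i)$. Uniformly in the state, $\widetilde Y_i=Y_i+\varepsilon z_iV_i+O(\varepsilon^2)$, and hence $\sum_i\widetilde Y_i\ge X-O(\varepsilon^2)$. Optimality, monotonicity and cash equivariance give the first inequality below, and $\log x\le x-1$ gives the second:

$$
-O(\varepsilon^2)\le\sum_i\big[\rho_i(\widetilde Y_i)-\rho_i(Y_i)\big]\le\sum_i\big[H_{g_i}(W_i+\varepsilon V_i)-H_{g_i}(W_i)\big].
$$

The last expression is convex in $\varepsilon$, vanishes at zero, and has non-negative right derivative there. It is therefore non-negative at $\varepsilon=1$, so $\mathbf W$ is stable. Since $\mathbf W$ and $\mathbf Y$ have the same layers, the conclusions of Lemma 4 hold for $\mathbf Y$. These are all that the proof of Theorem 1(a) uses. ∎

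## 7. Summary and Conclusions

For concave distortions, one of them strictly increasing, and with free premiums, we found the cost up to which mutuality holds for all initial losses. Below that cost, every optimum is a ladder on the gross loss. For the convex risk measures of Section 4 and losses with full support, no other comonotone arrangement can be optimal at a positive cost. Together, these results give a reason to expect tranches rather than quota shares when transfers are costly.

Several questions remain. We have not treated $r=r^*$. Above the threshold, Lemma 4 restricts where layers can cross, but it does not determine the optimum for a given joint law. Finally, a fixed charge incurred only when a transfer takes place is not Lipschitz and falls outside our argument.
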